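# A sharp stability threshold for the gradients of diffusion resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the gradient that automatic differentiation returns when a particle filter uses diffusion resampling. Let $N$ be the number of particles, $d$ the state dimension, and $\delta$ the noise variance at which the reverse diffusion is stopped. For smooth, strongly mixing state-space models, we prove that the gradient has a phase transition in $\lambda=N\delta^{\max(d,2)/2}$. If $\lambda$ exceeds a constant, the log-likelihood gradient of $J$ observations is estimated with error $O(\sqrt{J/N}+J\delta)$ for every $J$. No transition density is evaluated, and the dynamics need not contract. If $\lambda$ is below a constant and the observations are informative, the variance grows exponentially in $J$. No other reparametrisation of the same resampling law improves this threshold by more than a constant when $d\le2$, or by more than a power of $\log N$ when $d\ge3$. As a consequence, maximising a single run of the filter is asymptotically equivalent to exact maximum likelihood once $N\gg J^{\max(d,2)/4}$.

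## 1. Introduction

Consider a state-space model with log-likelihood $\ell_J(\theta)$, and a particle filter that estimates it by $\ell^N_J(\theta)$. If each step of the filter is a smooth function of $\theta$ and of parameter-free noise, then automatic differentiation returns $\nabla\ell_J^N$. The purpose of *differentiable resampling* is to achieve

$$\nabla\ell_J^N(\theta)\approx\nabla\ell_J(\theta)$$

for long sequences of observations. Convergence of $\ell_J^N$ to $\ell_J$ does not imply this, because the gradient passes through a product of $J$ random Jacobians of the whole particle system.

One line of work avoids differentiating the resampling step by using Fisher's identity (Poyiadjis et al., 2011; Ścibior and Wood, 2021). Its marginal version is stable uniformly in time under strong mixing (Del Moral et al., 2015). However, it needs the transition density, and the likelihood estimate remains discontinuous. Tan et al. (2024) need only a differentiable simulator, but trade bias against variance by discounting the past.

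A second line makes resampling itself continuous or smooth, using interpolation (Malik and Pitt, 2011), optimal transport (Corenflos et al., 2021), or relaxed systematic resampling (Cumlin and Chatterjee, 2026). Andersson and Zhao (2026) recently introduced *diffusion resampling*, which runs a reverse diffusion driven by the closed-form score of the weighted particles. They argue that it gives consistent gradients, but their theorem concerns the distribution of one re-sample. Their experiments also raise a puzzle: refining the solver can destroy the parameter estimates. They suggest numerical error in back-propagation as a possible cause.

We determine when the gradient of diffusion resampling is reliable. The answer depends on

$$\lambda:=N\delta^{d_*/2},\qquad d_*:=\max(d,2).$$

For $d\ge2$, this is the order of the number of particles within one noise standard deviation of a given point. We prove the following.

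- For large $\lambda$, the gradient is accurate over every horizon (Theorem 1). This yields an efficient simulated maximum likelihood estimator, with $N=o(J)$ particles when $d\le3$ (Corollary 1).
- Slightly below this threshold, every reparametrisation of the same resampling law has exponentially growing variance (Theorem 2).
- For diffusion resampling, the growth starts as soon as $\lambda$ is below a constant (Theorem 3). The threshold is therefore sharp up to a constant factor in every dimension.

## 2. Diffusion resampling and its gradient

### 2.1. The stopped diffusion

Let $\{(w_i,X_i)\}_{i=1}^N$ be weighted samples. We use the resampler of Andersson and Zhao (2026) with reference $\mathrm N(0,I_d)$, so the forward process is $dX(s)=-X(s)\,ds+\sqrt2\,dW(s)$. Put $t=1/(e^{2s}-1)$ and $Y_t=te^sX(s)$. In these coordinates the reverse equation is stochastic localisation (Eldan, 2013; Montanari, 2023):

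$$dY_t=m_t(Y_t)\,dt+dB_t,\qquad Y_0=0, \tag{1}$$

$$m_t(y)=\sum_i\alpha_i(t,y)X_i,\qquad \alpha_i(t,y)\propto w_i\,e^{\langle y,X_i\rangle-t|X_i|^2/2},\qquad\sum_i\alpha_i=1 .$$

Its solution has the law of

$$t\mapsto tX_I+W_t, \tag{2}$$

where $\mathbb P(I=i)=w_i$ and $W$ is an independent Brownian motion (El Alaoui and Montanari, 2022).

Fix $\delta\in(0,1]$, stop at $\tau=1/\delta$, and return $X^*=\delta Y_\tau$. This stops the reversal at $s=\frac12\log(1+\delta)$ and undoes the shrinkage $e^{-s}$. By (2), $X^*$ has law $\sum_iw_i\mathrm N(X_i,\delta I_d)$.

We also allow a finite solver with step $\Delta>0$, where $1/\Delta$ is an integer. It draws $Y_\Delta\sim\mathrm N(0,\Delta(1+\Delta)I_d)$ and applies Euler–Maruyama to (1) up to time $\tau$. The first draw amounts to starting from the reference at diffusion time $T=\frac12\log(1+1/\Delta)$. We write $\Delta=0$ for the exact solution.

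### 2.2. Differentiable sequential Monte Carlo

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $\theta$ range over an open Euclidean set $\Theta$. The state evolves as $X_j=F_j(\theta,X_{j-1},\omega_j)\in\mathcal X$, with independent parameter-free noises $\omega_j$. The simulator $F_j(\theta,x,\omega)$ is defined for all $x\in\mathbb R^d$, and $F_0$ does not depend on $x$. Its output has Lebesgue density $M_j^\theta(x,\cdot)$ on $\mathcal X$. The observations are fixed and enter through potentials $G_j^\theta$:

$$\ell_J(\theta)=\log\mathbb E\prod_{j=0}^JG_j^\theta(X_j).$$

The filter sets $X_{j,i}=F_j(\theta,X^*_{j-1,i},\omega_{j,i})$ and $w_{j,i}\propto G_j^\theta(X_{j,i})$. It then draws the re-samples $X^*_{j,i}$ with independent Brownian motions, and finally returns

$$\ell_J^N(\theta)=\sum_{j=0}^J\log\Big(\frac1N\sum_{i=1}^NG^\theta_j(X_{j,i})\Big).$$

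We differentiate along a fixed unit direction in $\Theta$. A dot is the total derivative with all noise held fixed, and $\partial_\theta$ is the partial derivative. We put $V_{j,i}=\dot X_{j,i}$ and $r_{j,i}=\frac{d}{d\theta}\log G_j^\theta(X_{j,i})$. The $\sigma$-field $\mathcal F_j$ is generated by the noise used up to the creation of the $X_{j,i}$, and $\eta_j$ is the density of $X_{j,i}$ given $\mathcal F_{j-1}$. Positive constants $c,C$ may change between lines. They depend only on $\mathcal X$, on $\kappa$ below, and on the order of the moment considered.

## 3. Convergence analysis

**Assumption 1 (Model conditions).** There is $\kappa\ge2$ such that, for all $j$ and $\theta$:

1. $\kappa^{-1}\le M_j^\theta,G_j^\theta\le\kappa$. Both functions are $C^3$ in all arguments, including $\theta$, with derivatives bounded by $\kappa$.
2. For each $\omega$, the map $(\theta,x)\mapsto F_j(\theta,x,\omega)$ is $C^1$ with derivatives bounded by $\kappa$.

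This is a smooth version of the strong mixing condition of Del Moral et al. (2015). It allows $\partial_xF_j$ to have norm greater than one. The density $M_j$ appears only in the analysis.

**Theorem 1 (Stable phase).** *Under Assumption 1, for each $p\ge2$ there are constants $\lambda_p$ and $C$ with the following property. If $\lambda\ge\lambda_p$ and $0\le\Delta\le N^{-7}$, then for all $J\ge1$ and $\theta\in\Theta$,*

$$\big\|\dot\ell^N_J(\theta)-\dot\ell_J(\theta)\big\|_{L^p}\le C\big(\sqrt{J/N}+J\delta\big).$$

*Proof.* See Appendix C.

With $\delta=(\lambda_p/N)^{2/d_*}$, the error per observation is $O((JN)^{-1/2}+N^{-2/d_*})$. For $d\le4$ this achieves the Monte Carlo rate uniformly in time. The following one-step bound explains why the Jacobians do not accumulate.

**Proposition 1.** *Under Assumption 1, let $p\ge2$, let $\lambda$ be sufficiently large, and let $0\le\Delta\le N^{-7}$. With norms taken conditionally on $\mathcal F_{j-1}$, and $\dot X^*_{-1,i}:=0$,*

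$$\|\dot X^*_{j,i}\|_p\le C\Big(1+\sup_{x\in\mathcal X}|\dot\eta_j(x)|+\lambda^{-1/2}\|\dot X^*_{j-1,i}\|_p\Big).$$

*Proof.* See Appendix B.

The derivative of a re-sample is thus rebuilt from the derivative of the predictive density, which filter stability keeps bounded. The derivatives of individual ancestors survive only as noise, damped by $\lambda^{-1/2}$.

**Corollary 1.** *Under Assumption 1, let $\Theta_0\subset\Theta$ be compact and convex with non-empty interior. Suppose that, for some $\hat\theta_J\in\Theta_0$ and $\gamma>0$,*

$$\ell_J(\hat\theta_J)-\ell_J(\theta)\ge\gamma J|\theta-\hat\theta_J|^2\qquad(\theta\in\Theta_0).$$

*Take $p=\dim\Theta+1$, $N\ge\lambda_p$, $\delta=(\lambda_p/N)^{2/d_*}$ and $\Delta\le N^{-7}$. Then any measurable maximiser $\hat\theta^N_J$ of $\ell_J^N$ over $\Theta_0$ satisfies*

$$\mathbb P\Big(|\hat\theta^N_J-\hat\theta_J|>s\big[(JN)^{-1/2}+N^{-2/d_*}\big]\Big)\le C's^{-p}\qquad(s>0),$$

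*where $C'$ depends only on $\mathcal X,\kappa,\Theta_0,\gamma$. In particular, for fixed $\gamma$, we have $\sqrt J(\hat\theta^N_J-\hat\theta_J)\to0$ in probability whenever $N/J^{d_*/4}\to\infty$.*

*Proof.* See Appendix D.

In one or two dimensions, $N\gg\sqrt J$ suffices. By comparison, the usual scaling that keeps the variance of the log-likelihood estimate bounded is $N\propto J$ (Bérard et al., 2014).

For the converse, the parameter must have an effect and the observations must respond to changes in the state. Write $\widehat G_j(\theta,x,\omega)=G_j^\theta(F_j(\theta,x,\omega))$ and

$$|v|_{j,x}^2=\sup_\omega|\partial_xF_j(\theta,x,\omega)v|^2+|v|^2\mathbf 1_{\mathcal X}(x).$$

**Assumption 2 (Informative observations).** At the parameter considered, $\operatorname{Var}_\omega[\partial_\theta\log\widehat G_0]\ge\kappa^{-1}$. Moreover, for all $j\ge1$, $x,v\in\mathbb R^d$ and $a,b\in\mathbb R$,

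$$\mathbb E_\omega\big(\langle\nabla_x\widehat G_j,v\rangle-a\widehat G_j-b\big)^2\ge\kappa^{-1}|v|^2_{j,x}.$$

Let $\mathcal N_\delta$ denote convolution with $\mathrm N(0,\delta I_d)$. A *$\delta$-reparametrisation* is any resampler driven by fresh parameter-free noise whose outputs have square-integrable derivatives and satisfy

$$\mathbb E\Big[\frac1N\sum_if(X^*_{j,i})\,\Big|\,\mathcal F_j\Big]=\sum_kw_{j,k}\,\mathcal N_\delta f(X_{j,k}) \tag{3}$$

for all smooth compactly supported $f$. We require that (3) can be differentiated under the expectation. The re-samples may be dependent. Exact diffusion resampling is an example. So are the probability flow and implicit reparametrisation, whenever they meet these regularity conditions.

**Theorem 2 (A barrier for every reparametrisation).** *Under Assumptions 1 and 2, there is $c>0$ with the following property. If $N\ge d+2$ and $\lambda(\log N)^{d_*/2-1}\le c$, then the filter with any $\delta$-reparametrisation satisfies*

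$$\liminf_{J\to\infty}\frac1J\log\operatorname{Var}\big[\dot\ell^N_J\big]\ge c\,\lambda^{-2/d_*}. \tag{4}$$

*Proof.* See Appendix E.

For $d\le2$ the logarithm is absent, and the condition matches Theorem 1. For diffusion resampling we can remove it in every dimension.

**Theorem 3 (Explosive phase).** *Under Assumptions 1 and 2, there is $c>0$ such that exact diffusion resampling satisfies (4) whenever $N\ge d+2$ and $\lambda\le c$.*

*Proof.* See Appendix F.

**Remark 1.** By Fatou's lemma, variance is lower semicontinuous under convergence in probability. Any solver whose gradient converges to the exact one therefore has, in the limit, at least the exact variance at each $J$. More accurate back-propagation cannot remove the explosion.

## 4. Examples

### 4.1. A nonlinear model satisfying both assumptions

Let $\mathcal X=[0,1]^d$ and let $\Theta$ be a bounded interval. Let $Q(\mu,\omega)$ be the $\omega$-quantile of $\mathrm N(\mu,1)$ conditioned on $[0,1]$. With independent uniform $\omega_k$, define the coordinates of the simulator by

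$$F_{0,k}=Q(\theta,\omega_k),\qquad F_{j,k}=Q(\mu_k(\theta,x),\omega_k).$$

Here $\mu$ is bounded with three bounded continuous derivatives, and $\partial_x\mu$ is invertible on $\mathcal X$. Take $G_j(x)=e^{-|y_j-x|^2/2}$ for a bounded sequence $y_j$. Assumption 1 is immediate.

For Assumption 2, consider the $d+2$ functions of $\omega$ given by $\widehat G\,(y_k-Q_k)\,\partial_\mu Q_k$ for $k\le d$, together with $\widehat G$ and $1$. The derivative $\partial_\mu Q$ is positive on $(0,1)$ and zero at the endpoints. So the first $d$ functions vanish when the state is a vertex of the cube or equals $y$. Among these states, $G$ takes at least two values. In any linear relation the coefficients of $\widehat G$ and $1$ therefore vanish, and then so do the others. By compactness, the Gram matrix is uniformly positive definite. This gives both parts of Assumption 2.

### 4.2. The linear Gaussian experiment

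Andersson and Zhao (2026) report the following mean parameter errors, in units of $10^{-1}$, with $N=32$ and $K$ Euler–Maruyama steps of the SDE over diffusion time $T$.

| $K/T$ | 4 | 8 | 16 |
|---|---|---|---|
| $T=1$ | 1.45 | 1.70 | 11.30 |
| $T=2$ | 1.30 | 1.84 | 10.57 |

The failure is abrupt and is governed by $T/K$. This ratio sets the smallest noise level at which the score is evaluated, so it plays the role of $\delta$. The experiment lies outside our assumptions, and the agreement with Theorems 1 and 3 is only qualitative.

## 5. Related work

At a fixed parameter, the exact filter of Section 2 has the law of a regularised particle filter, whose stability was studied by Le Gland and Oudjane (2004). That law does not determine the gradient, which depends on how different parameters are coupled. Lai et al. (2022) and Younis and Sudderth (2023) observe high variance when mixtures are reparametrised inside a filter. Theorem 2 gives a quantitative obstruction of this kind. Its mechanism, mass crossing a region of low density, is familiar from Poincaré constants of Gaussian convolutions (Bardet et al., 2018).

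Gourevitch et al. (2026) show that the derivative of a diffusion relaxation of a fixed categorical law vanishes almost surely as the last noise level tends to zero. We instead let $N$, $\delta$ and the horizon vary together.

The idea of bounding derivatives of (1) through posterior covariances is taken from Mikulincer and Shenfeld (2024). For an empirical measure, the worst-case bound of this type is exponential in $1/\delta$. The new ingredient in Lemma 2 below is a constant moment bound that holds all the way to the threshold. The telescoping arguments in Appendix C follow Del Moral (2004).

## 6. Conclusion

We have shown that diffusion resampling gives accurate gradients over arbitrarily long horizons when it is stopped at a variance of at least $CN^{-2/\max(d,2)}$. Below a constant multiple of that level, the variance of its gradient grows exponentially. The stopping level should therefore be tied to the number of particles and chosen separately from the solver accuracy.

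**Limitations and future work.** We assume a compact state space and a fixed Gaussian reference, so the moment-matched reference is not covered. The condition $\Delta\le N^{-7}$ shows that a polynomial number of solver steps, independent of $J$, is enough, but it is not practical advice. The lower bounds concern the variance, which may be carried by rare runs. We do not prove that a typical run explodes, nor decide whether the logarithm in Theorem 2 is needed for $d\ge3$.

## Appendix A. Differentiability and discretisation

Fix a filtering step and omit its index. Writing $\dot m$ for the derivative at fixed $y$, we have

$$\nabla m_t=\operatorname{Cov}_\alpha(X_i),\qquad \dot m_t=\sum_i\alpha_iV_i+\operatorname{Cov}_\alpha\big(X_i,\;r_i+\langle y-tX_i,V_i\rangle\big).$$

Thus $m$ is bounded and Lipschitz in $(t,y)$. With $\bar v=1+\max_i|V_i|$, the function $\dot m$ and its first derivatives in $(t,y)$ are bounded by $C\bar v(1+t+|y|)$.

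Let $\underline t=\Delta\lfloor t/\Delta\rfloor$, with $\underline t=t$ if $\Delta=0$. Put $\Sigma_t=\nabla m_t(Y_t)$. Then

$$\frac{d}{dt}\dot Y_t=\Sigma_{\underline t}\dot Y_{\underline t}+\dot m_{\underline t}(Y_{\underline t}),\qquad \dot Y_\Delta=0. \tag{5}$$

For fixed $N,\delta,J$, every pathwise derivative is therefore bounded, uniformly in $\theta$, by a polynomial in suprema of Brownian motions. This justifies all differentiations under expectations.

We repeatedly use Burkholder's inequality in the form

$$\Big\|\sum_i\xi_i\Big\|_p^2\le C\sum_i\|\xi_i\|_p^2 \tag{6}$$

for martingale differences $\xi_i$ and $p\ge2$.

**Lemma 1.** *Let $\lambda$ be large and $\Delta\le N^{-7}$, and fix the weighted samples. The law $\mathbb P_\Delta$ of the continuously interpolated solver has a density $\Lambda$ with respect to the exact law $\mathbb P_0$, and $\mathbb E_0\Lambda^8\le C$. If $|g|,|\partial_\theta g|\le1$, then $b=\mathbb E_\Delta g(\theta,X^*)-\mathbb E_0g(\theta,X^*)$ satisfies*

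$$|b|\le \frac CN,\qquad|\dot b|\le \frac CN\Big(1+\Big(\frac1N\sum_i|V_i|^2\Big)^{1/2}\Big).$$

*Proof.* The solver is a diffusion with drift $\mu_t=m_{\underline t}(Y_{\underline t})$ for $t\ge\Delta$ and $\mu_t=Y_t/(1+t)$ for $t<\Delta$. The latter produces the required law at time $\Delta$. Under $\mathbb P_0$, the difference $u_t=\mu_t-m_t(Y_t)$ satisfies

$$|u_t|\le C\big(\Delta+|B_t-B_{\underline t}|+\mathbf 1_{t<\Delta}\big).$$

Since $\tau\le N$, the product $\Delta\tau$ is small, and Jensen's inequality in time gives $\mathbb E_0\exp(120\int_0^\tau|u_t|^2dt)\le C$. Girsanov's theorem and Cauchy–Schwarz give the density and its moment bound. The Itô isometry then gives $\mathbb E_0(\Lambda-1)^2\le C\Delta\tau$, which bounds $b$.

Differentiating the Girsanov densities in $\theta$ yields

$$\dot b=\mathbb E_0\big[(\Lambda-1)(\partial_\theta g+gI_0)\big]+\mathbb E_0\big[\Lambda g\,(I_\Delta-I_0)\big],$$

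where $I_0=\int_0^\tau\langle\dot m_t(Y_t),dB_t\rangle$ and $I_\Delta=\int_\Delta^\tau\langle\dot m_{\underline t}(Y_{\underline t}),dB_t-u_tdt\rangle$. The bounds on $\dot m$ give $\|I_0\|_2\le C\bar v\tau^{3/2}$ and $\|I_\Delta-I_0\|_2\le C\bar v\tau^2\sqrt\Delta$. Hence $|\dot b|\le C\bar v\tau^2\sqrt\Delta\le C\bar vN^{-3/2}$. ∎

## Appendix B. Proof of Proposition 1

### B.1. Reduction to local averages

Condition on $\mathcal F_{j-1}$ and omit $j$. The pairs $(X_i,V_i)$ are i.i.d. The density $\eta$ is a mixture of the $M_j(x,\cdot)$ and inherits their bounds. Since $\kappa^{-1}\le M_j\le\kappa$, conditioning on $X_i$ changes the law of the previous re-sample and its derivative by a density of at most $\kappa^2$. Hence

$$\mathbb E[|V_i|^p\mid X_i]^{1/p}\le A:=C(1+\|\dot X^*_{j-1,1}\|_p).$$

Let $\mathbb E'$ denote expectation when $Y_t=tX_1+W_t$, with $W$ independent of the particles. We have $\kappa^{-2}\le Nw_i\le\kappa^2$. By (2) and exchangeability, $\mathbb E'$ and the expectation under the exact diffusion agree within a factor $\kappa^2$ on non-negative functionals that are symmetric in the particles. In particular $\mathbb E'\Lambda^8\le C$.

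For $t\in(0,\tau]$, put $\sigma=\min(1,t^{-1/2})$ and $n_t=N\sigma^{d_*}$. Then

$$N\sigma^d\ge n_t\ge\lambda\tau/\max(t,1). \tag{7}$$

Let $z$ be the point of $\mathcal X$ nearest to $Y_t/t$, and define

$$b=|W_t|/\sqrt t,\qquad\rho(x)=|x-z|/\sigma,\qquad k(x)=e^{\langle Y_t-tz,\,x-z\rangle-t|x-z|^2/2}.$$

These depend only on $(X_1,W)$. By convexity, $\langle Y_t-tz,x-z\rangle\le0$ on $\mathcal X$. Also $|Y_t-tz|\le|W_t|$. Therefore, on $\mathcal X$,

$$e^{-\rho^2/2-b\rho}\le k\le Ce^{-\rho^2/2},\qquad|\nabla k|\le k\,(b+\rho)/\sigma. \tag{8}$$

For $l=0,1,2$, define

$$f_l(x)=\sigma^{-d}k(x)\Big(\frac{x-z}\sigma\Big)^{\otimes l},\qquad S_l=\frac1N\sum_i(Gf_l)(X_i),\qquad \widetilde S=\frac1{N\sigma^d}\sum_ie^{-\rho(X_i)^2/4}.$$

Then $|S_l|\le C\widetilde S$ and

$$\Sigma_t=\sigma^2\Big(\frac{S_2}{S_0}-\frac{S_1S_1^{\mathsf T}}{S_0^2}\Big),\qquad\dot m_t(Y_t)=\sigma\Big(\frac{\dot S_1}{S_0}-\frac{S_1\dot S_0}{S_0^2}\Big), \tag{9}$$

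where $f_l$ is held fixed in $\dot S_l$.

Let $\bar S_l=\int f_lG\eta$. Substituting these in (9) gives the covariance $\bar\Sigma_t$ of the density proportional to $kG\eta$ on $\mathcal X$. The negative log-Hessian of this density is at least $(t-C)I_d$. By Brascamp and Lieb (1976), a density on a convex set with negative log-Hessian at least $aI_d$, $a>0$, has covariance at most $a^{-1}I_d$. Using the diameter of $\mathcal X$ for bounded $t$, we obtain $t\|\bar\Sigma_t\|\le1+C_1/t$ for all $t\ge1$.

Set

$$\chi_t=\big(t\|\Sigma_t\|-1-C_1/t\big)_+,\qquad\mathcal E=\exp\Big(2\int_1^\tau\chi_{\underline s}\,\frac{ds}s\Big).$$

Then $\exp\int_t^\tau\|\Sigma_{\underline s}\|ds\le C\mathcal E\tau/(1+t)$, so (5) gives

$$|\dot X^*|\le C\mathcal E\int_\Delta^\tau|\dot m_{\underline t}(Y_{\underline t})|\,\frac{dt}{1+t}. \tag{10}$$

### B.2. Moments of the Jacobian

**Lemma 2.** *For every $q\ge1$, if $\lambda$ is large enough, then $\mathbb E'\widetilde S^q+\mathbb E'S_0^{-q}+\mathbb E'\mathcal E^q\le C$ for all $t\in(0,\tau]$.*

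*Proof.* In Steps 1 and 2, the constants do not depend on $q$.

*Step 1.* We show that

$$\mathbb E'\widetilde S^q+\mathbb E'S_0^{-q}\le e^{Cq^2}\qquad\text{for }1\le q\le c\sqrt{n_t}. \tag{11}$$

Condition on $(X_1,W)$. The summands of $\widetilde S$ are independent and at most one. Those with $i\ge2$ have mean at most $C/N$. Thus $\mathbb E'e^{\widetilde S}\le C$, which bounds the first term.

Let $D=\max(1,\operatorname{diam}\mathcal X)$. Convexity gives $|\mathcal X\cap B(z,s)|\ge(s/D)^d|\mathcal X|$ for $s\le D$. So, for a small constant $c_0$, the number of $i\ge2$ with $\rho(X_i)\le r$ is binomial with mean at least $2c_0N(\sigma r)^d$ whenever $r\le D/\sigma$.

Let $R$ be the smallest $r\ge1$ at which this number is at least $c_0N\sigma^d$. Then $R\le D/\sigma$. For $1\le r\le D/\sigma$, Chernoff's bound gives

$$\mathbb P'(R>r\mid X_1,W)\le e^{-cN(\sigma r)^d}\le e^{-cn_tr^2}.$$

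When $d=1$, the last inequality uses $\sigma r\ge(\sigma r)^2/D$. This is where $d_*$ arises.

By (8), $S_0\ge ce^{-R^2/2-bR}$. Since $qbR\le b^2/4+q^2R^2$ and $\mathbb E'e^{b^2/4}=2^{d/2}$, the bound (11) follows.

*Step 2.* With $\beta=1/(24d)$, we show that

$$\mathbb E'e^{q\chi_t}\le C\qquad\text{for }t\ge1,\ 1\le q\le cn_t^\beta. \tag{12}$$

Let $\mathcal A$ be the event that $b\le n_t^\beta$ and $|S_l-\bar S_l|\le n_t^{-1/4}$ for $l=0,1,2$. Given $(X_1,W)$, the variables $(Gf_l)(X_i)$ have magnitude and variance at most $C\sigma^{-d}$. The term $i=1$ changes the average by at most $C/n_t$. Bernstein's inequality and the Gaussian tail of $b$ give

$$\mathbb P'(\mathcal A^c)\le Ce^{-cn_t^{2\beta}}.$$

Integrating (8) over $\{\rho\le1/(1+b)\}$ shows that $\bar S_0\ge c(1+b)^{-d}$. Also $|\bar S_l|\le C$. On $\mathcal A$ we thus have $\bar S_0\ge cn_t^{-1/24}$, and

$$\chi_t\le t\|\Sigma_t-\bar\Sigma_t\|\le C\bar S_0^{-3}n_t^{-1/4}\le Cn_t^{-1/8}.$$

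So $e^{q\chi_t}\le C$ on $\mathcal A$. Everywhere, Jensen's inequality gives

$$\chi_t\le\sum_i\alpha_i\rho(X_i)^2\le4\log\sum_i\alpha_ie^{\rho(X_i)^2/4}\le4\log(C\widetilde S/S_0).$$

By Cauchy–Schwarz and (11), the event $\mathcal A^c$ contributes at most $C\exp(Cq^2-cn_t^{2\beta})$. This proves (12).

*Step 3.* The measure $\beta(s/\tau)^\beta ds/s$ is a probability on $(0,\tau]$. Set $\chi_s=0$ for $s<1$. Jensen's inequality gives

$$\mathbb E'\mathcal E^q\le\sup_{1\le s\le\tau}\mathbb E'\exp\Big(\frac{2q}\beta\Big(\frac\tau s\Big)^\beta\chi_{\underline s}\Big).$$

By (7), the coefficient of $\chi_{\underline s}$ is at most $(2q/\beta)\lambda^{-\beta}n_{\underline s}^\beta$. For large $\lambda$, (12) applies. ∎

### B.3. The forcing term

Write $V_i=v(X_i)+\xi_i$, where $v(x)=\mathbb E[V_i\mid X_i=x]$. For a component $f$ of $f_0$ or $f_1$, the corresponding derivative is

$$\dot S=\frac1N\sum_ig(X_i)+\frac1N\sum_i\langle\nabla(Gf)(X_i),\xi_i\rangle,\qquad g=f\,\partial_\theta G+\langle\nabla(Gf),v\rangle.$$

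By (8),

$$|g|+A|\nabla(Gf)|\le CA(1+b)\sigma^{-d-1}e^{-\rho^2/4}.$$

Although $g$ is large, its mean is controlled by $\dot\eta$ alone. Indeed, $\int g\eta$ is the derivative of $\mathbb E(Gf)(X_2)$ for fixed $f$. Hence

$$\Big|\int g\eta\Big|=\Big|\int f\,(\eta\,\partial_\theta G+G\dot\eta)\Big|\le C(1+\sup|\dot\eta|).$$

Given $(X_1,W)$, Rosenthal's inequality bounds the $L^{2p}$ deviation of the first average from this mean by $CA(1+b)\sigma^{-1}(N\sigma^d)^{-1/2}$. The term $i=1$ obeys the same bound.

Let $\mathcal G$ be generated by $X_1,\dots,X_N$ and $W$. Given $\mathcal G$, (6) bounds the $L^p$ norm of the second average by $CA(1+b)\sigma^{-1}(N\sigma^d)^{-1/2}\widetilde S^{1/2}$. Together,

$$\big\|\mathbb E'[|\dot S|^p\mid\mathcal G]^{1/p}\big\|_{2p}\le C\big(1+\sup|\dot\eta|+A\sigma^{-1}n_t^{-1/2}\big).$$

The variables $\Lambda$, $\mathcal E$ and $S_l$ are $\mathcal G$-measurable. By (9), Hölder's inequality and Lemma 2, we have under $\mathbb E'$

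$$\|\Lambda^{1/p}\mathcal E\,\dot m_t(Y_t)\|_p\le C\big(\sigma(1+\sup|\dot\eta|)+An_t^{-1/2}\big).$$

Insert this in (10) and apply Minkowski's inequality. The integral of $\sigma/(1+t)$ is bounded. By (7), the integral of $n_t^{-1/2}/(1+t)$ is at most $C\lambda^{-1/2}$. Both statements remain true with $\sigma$ and $n_t$ evaluated at $\underline t$. ∎

## Appendix C. Proof of Theorem 1

Let $M_j^\delta$ be $M_j$ smoothed by $\mathcal N_\delta$ in its first argument. It satisfies the same bounds as $M_j$. Let $\pi_j^\delta$ and $\ell_J^\delta$ be the exact filters and log-likelihood of the model with these transitions.

Write $\eta_j^N$ and $\pi_j^N$ for the unweighted and weighted empirical measures at step $j$. Put $\bar\eta_j=\pi^N_{j-1}M_j^\delta$, with $\bar\eta_0=\eta_0$. We say that $g(\theta,x)$ has *size* $a$ if $|g|,|\partial_\theta g|,|\nabla g|\le a$ on $\Theta\times\mathcal X$.

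**Step 1: local errors.** Let $s_j=\max_{k\le j}\|\dot X^*_{k,1}\|_p$, with unconditional norms, and let

$$\Gamma_j=1+\mathbb E[|V_{j,1}|^p\mid\mathcal F_{j-1}]^{1/p}+\Big(\frac1N\sum_i|V_{j-1,i}|^2\Big)^{1/2}.$$

Terms with index $-1$ are zero. Then $\|\Gamma_j\|_p\le C(1+s_{j-1})$. Direct differentiation and Lemma 1 give, pointwise,

$$|\dot{\bar\eta}_j|+|\nabla\dot{\bar\eta}_j|\le C\Gamma_j,\qquad|\eta_j-\bar\eta_j|\le C/N,\qquad|\dot\eta_j-\dot{\bar\eta}_j|\le C\Gamma_j/N. \tag{13}$$

For $g$ of size one, put $D_j(g)=\eta_j^N(g)-\bar\eta_j(g)$. Given $\mathcal F_{j-1}$, both $\eta_j^N(g)-\eta_j(g)$ and its derivative are averages of centred i.i.d. variables. By (6) and (13), conditionally on $\mathcal F_{j-1}$,

$$\|D_j(g)\|_p\le\frac C{\sqrt N},\qquad\|\dot D_j(g)\|_p\le\frac{C\Gamma_j}{\sqrt N},\qquad|\mathbb ED_j(g)|+|\mathbb E\dot D_j(g)|\le\frac{C\Gamma_j}N. \tag{14}$$

**Step 2: forgetting.** Fix a terminal index $n$. Set $H_n=1$ and

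$$H_{j-1}(x)=\int M_j^\delta(x,x')G_j(x')H_j(x')\,dx'.$$

Let $P_j$ be the Markov kernel obtained by normalising this integrand. Each $P_j(x,\cdot)$ dominates $\kappa^{-2}$ times one fixed probability measure. So $P_j$ contracts oscillations by the factor $\varrho=1-\kappa^{-2}$. The identity

$$\partial_\theta\log H_{j-1}=P_j\big[\partial_\theta\log(M_j^\delta G_j)+\partial_\theta\log H_j\big]$$

then gives $\operatorname{osc}(\partial_\theta\log H_j)\le C$, uniformly in $j$ and $n$.

Fix $x_0\in\mathcal X$. It follows that $h_j=H_j/H_j(x_0)$ and $\psi_j=G_jh_j$ have size $C$ and are bounded below by $c$. It also follows that the log-density of $P_j$ has bounded derivatives in $(\theta,x)$.

For $f$ of size one, set $f_n=f$ and $f_{j-1}=P_jf_j$. Since $P_j$ preserves constants,

$$\operatorname{osc}f_j\le2\varrho^{n-j},\qquad|\nabla f_{j-1}|+|\partial_\theta f_{j-1}-P_j\partial_\theta f_j|\le C\operatorname{osc}f_j.$$

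Hence $f_j$ has size $C$, and $\tilde f_j=f_j-f_j(x_0)$ has size $C(n-j+1)\varrho^{n-j}$.

**Step 3: the filter derivative.** For $j\ge1$,

$$\frac{\bar\eta_j(\psi_jf_j)}{\bar\eta_j(\psi_j)}=\frac{\eta^N_{j-1}(\psi_{j-1}f_{j-1})}{\eta^N_{j-1}(\psi_{j-1})}.$$

For $j=0$ the left side equals $\pi_n^\delta(f)$, which shows that $|\frac d{d\theta}\pi^\delta_n(f)|\le C$. Telescoping gives

$$\pi_n^N(f)-\pi_n^\delta(f)=\sum_{j=0}^n\bigg[\frac{\eta_j^N(\psi_j\tilde f_j)}{\eta^N_j(\psi_j)}-\frac{\bar\eta_j(\psi_j\tilde f_j)}{\bar\eta_j(\psi_j)}\bigg].$$

For $g$ of size one, the derivative of $\eta_j^N(g)/\eta_j^N(\psi_j)-\bar\eta_j(g)/\bar\eta_j(\psi_j)$ is bounded by

$$C\big(|\dot D_j(g)|+|\dot D_j(\psi_j)|\big)+C\Gamma_j\big(|D_j(g)|+|D_j(\psi_j)|\big).$$

The sizes of $\psi_j\tilde f_j$ are summable. By linearity in $g$ and (14),

$$\Big\|\frac d{d\theta}\big(\pi_n^N(f)-\pi_n^\delta(f)\big)\Big\|_p\le\frac{C(1+s_{n-1})}{\sqrt N}. \tag{15}$$

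**Step 4: closing the recursion.** For $r\le1$, averaging over $\mathcal X\cap B(x,r)$ gives

$$\sup|\dot{\bar\eta}_j|\le r\sup|\nabla\dot{\bar\eta}_j|+Cr^{-d}\int_{\mathcal X}|\dot{\bar\eta}_j|.$$

Apply (15) to $\bar\eta_j(x)=\pi^N_{j-1}(M_j^\delta(\cdot,x))$ for each $x$. Combining this with (13) and Proposition 1,

$$\|\dot X^*_{j,1}\|_p\le Cr^{-d}+C\big(r+r^{-d}N^{-1/2}+\lambda^{-1/2}\big)s_{j-1}.$$

Choose $r$ small and then $\lambda$ large, recalling that $N\ge\lambda$. The coefficient of $s_{j-1}$ is then at most $1/2$, so $\sup_js_j\le C$. We take $\lambda_p$ large enough that this also holds with $2p$ in place of $p$.

**Step 5: the Monte Carlo error.** Take $n=J$ and put $e_j=D_j(\psi_j)/\bar\eta_j(\psi_j)$. For $j\ge1$,

$$\bar\eta_j(G_jH_j)=\eta^N_{j-1}(G_{j-1}H_{j-1})/\eta^N_{j-1}(G_{j-1}).$$

Hence $\ell_J^N-\ell^\delta_J=\sum_{j=0}^J\log(1+e_j)$, with $1+e_j\ge c$. Differentiating,

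$$\dot\ell^N_J-\dot\ell^\delta_J=\sum_j\big(\dot e_j-\mathbb E[\dot e_j\mid\mathcal F_{j-1}]\big)+\sum_j\mathbb E[\dot e_j\mid\mathcal F_{j-1}]-\sum_j\frac{e_j\dot e_j}{1+e_j}.$$

By (6) and (14), the first sum has $L^p$ norm at most $C\sqrt{J/N}$. The other two have norm at most $CJ/N$, using $\|e_j\dot e_j\|_p\le\|e_j\|_{2p}\|\dot e_j\|_{2p}$ for the last. Note that $1/N\le\delta$.

**Step 6: the stopping bias.** Let $h_j^0$ be the functions $h_j$ of the original model, with $\delta=0$ and $n=J$. The same telescoping gives

$$\ell_J^\delta-\ell_J=\sum_{j=0}^{J-1}\log\Big(1+\frac{\pi_j^\delta(\mathcal N_\delta h_j^0-h_j^0)}{\pi^\delta_j(h_j^0)}\Big).$$

By Assumption 1 and Step 2, $\nabla^2h_j^0$, $\nabla^3h_j^0$ and $\partial_\theta\nabla^2h_j^0$ are bounded on $\mathbb R^d$. Thus $\mathcal N_\delta h_j^0-h_j^0$ has size $C\delta$. By the bound on $\frac d{d\theta}\pi_j^\delta$ in Step 3, each summand has derivative $O(\delta)$. ∎

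## Appendix D. Proof of Corollary 1

Put $E=\ell_J^N-\ell_J$ and $\epsilon=(JN)^{-1/2}+N^{-2/d_*}$. For $r\le2\operatorname{diam}\Theta_0$, the set $\Theta_r=\Theta_0\cap B(\hat\theta_J,r)$ is convex, with volume comparable to $r^{\dim\Theta}$. Since $p>\dim\Theta$, Morrey's inequality on convex sets (Gilbarg and Trudinger, 2001, Lemma 7.16, with Hölder's inequality) gives

$$\sup_{\Theta_r}|E-E(\hat\theta_J)|\le C'r\Big(\frac1{|\Theta_r|}\int_{\Theta_r}|\nabla E|^p\Big)^{1/p}.$$

By Theorem 1, the right side has $L^p$ norm at most $C'rJ\epsilon$.

If $r/2<|\hat\theta_J^N-\hat\theta_J|\le r$, then $E(\hat\theta^N_J)-E(\hat\theta_J)\ge\gamma Jr^2/4$. By Markov's inequality, this has probability at most $C'(\epsilon/r)^p$. Sum over $r=2^ks\epsilon$ with $k\ge1$. ∎

## Appendix E. Proof of Theorem 2

Let $u_{j,i}=|\dot X^*_{j,i}|_{j+1,X^*_{j,i}}$ and $U_j=N^{-1}\sum_i\mathbb Eu_{j,i}^2$, with $u_{-1,i}=0$. Then

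$$|V_{j,i}|+|r_{j,i}|\le C(1+u_{j-1,i}). \tag{16}$$

Fix $a\le a_0$, where $a_0$ is a small constant, and put $L=a^2/\delta$. Call a particle *isolated* if it is at distance at least $a$ from all other particles and from $\partial\mathcal X$.

**Step 1: changing an isolated weight is expensive.** Suppose particle $i$ is isolated at step $j$, and omit $j$. Choose a smooth $f$ with values in $[0,1]$ and $|\nabla f|\le C/a$, equal to one on $B(X_i,a/3)$ and zero outside $B(X_i,2a/3)$.

The shell between these balls lies in $\mathcal X$, at distance at least $a/3$ from every particle. By (3), the average probability that a re-sample falls in it is at most $Ce^{-cL}$. Also,

$$|\mathcal N_\delta f(X_k)-\mathbf 1_{k=i}|+a|\nabla\mathcal N_\delta f(X_k)|\le Ce^{-cL}.$$

Differentiate (3) with $f$ fixed, and apply Cauchy–Schwarz on the shell:

$$|\dot w_i|\le\frac Cae^{-cL}\Big(\mathbb E\Big[\frac1N\sum_ku_{j,k}^2\,\Big|\,\mathcal F_j\Big]^{1/2}+1+\frac1N\sum_k|V_k|\Big).$$

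Since $r_i-r_k=\dot w_i/w_i-\dot w_k/w_k$, it follows that

$$\mathbb E\big[(r_i-r_k)^2;\ i,k\text{ isolated}\big]\le CN^2a^{-2}e^{-cL}(1+U_{j-1}+U_j). \tag{17}$$

**Step 2: isolated weights do change.** Condition on all noise preceding the propagation at step $j$. The pairs $(X_i,r_i)$ are then independent, and each $X_i$ has density at most $\kappa$. Assumption 2 gives $\operatorname{Var}r_i\ge cu_{j-1,i}^2-C$ for $j\ge1$, and $\operatorname{Var}r_i\ge c$ for $j=0$.

For $i\ne k$, the probability that $X_i$ and $X_k$ are within $a$ of each other, or that either is within $a$ of $\partial\mathcal X$, tends to zero uniformly with $a_0$. By (16), the expectation of $(r_i-r_k)^2$ outside this event is still at least $c(u_{j-1,i}^2+u_{j-1,k}^2)-C$. For $j=0$ it is at least $c$. The other particles avoid both balls of radius $a$ with probability at least $e^{-CNa^d}$.

Average over pairs and compare with (17). This gives

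$$1+U_0\ge\mathsf g,\qquad1+U_{j-1}+U_j\ge\mathsf g\,(U_{j-1}-C),\qquad\mathsf g:=c\,a^2N^{-2}e^{cL-CNa^d}.$$

Once $\mathsf g$ exceeds a constant, induction gives $U_j\ge(\mathsf g/2)^{j+1}$.

For $d\le2$, take $a=a_0$, so that $L=a_0^2N/\lambda$. For $d\ge3$, take $a=a_0(\log N/N)^{1/d}$, so that $L=a_0^2(\log N/\lambda)^{2/d}$. In both cases, the hypothesis makes $L$ as large a multiple of $Na^d+\log(N/a)$ as we wish. Hence $\log(\mathsf g/2)\ge cL\ge c\lambda^{-2/d_*}$.

**Step 3: passing to the log-likelihood.** Condition on all noise except $\omega_{J,i}$. Up to an additive constant, $\dot\ell^N_J$ is

$$\frac{\widehat G_Jr_{J,i}+b_1}{\widehat G_J+b_2},$$

where $b_1,b_2$ are constants and the denominator is at most $\kappa N$. Subtracting a constant from this ratio changes the numerator by a linear combination of $\widehat G_J$ and $1$. Moreover,

$$\widehat G_Jr_{J,i}=\langle\nabla_x\widehat G_J,\dot X^*_{J-1,i}\rangle+O(1).$$

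By Assumption 2, the conditional variance is at least $N^{-2}(cu_{J-1,i}^2-C)$. Averaging over $i$ gives

$$\operatorname{Var}[\dot\ell_J^N]\ge N^{-2}(cU_{J-1}-C), \tag{18}$$

and (4) follows. ∎

## Appendix F. Proof of Theorem 3

The case $d=1$ is contained in Theorem 2, so let $d\ge2$. The inequality (18) holds for every $\lambda$, and it suffices to show that $U_j$ grows at the stated rate.

Appendix E loses powers of $N$ because it uses only changes of the weights. Here we use the relative motion of neighbouring particles. We track the part of the derivative that is not determined by the position:

$$\mathcal V_j=\mathbb E\big[|V_{j,1}-\mathbb E(V_{j,1}\mid X_{j,1},\mathcal F_{j-1})|^2;\ X_{j,1}\in\mathcal X^\circ\big],$$

$$\mathcal V_j^*=\mathbb E\big[|\dot X^*_{j,1}-\mathbb E(\dot X^*_{j,1}\mid X^*_{j,1},\mathcal F_j)|^2;\ X^*_{j,1}\in\mathcal X\big]\le U_j.$$

Here $\mathcal X^\circ$ consists of the points of $\mathcal X$ at distance at least $r_0$ from its boundary, for a small constant $r_0$. We will prove that, for small $\lambda$,

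$$\mathcal V_0^*>0,\qquad\mathcal V_{j+1}\ge c\,\mathcal V_j^*,\qquad\mathcal V_j^*\ge c\exp(c\lambda^{-2/d})\,\mathcal V_j. \tag{19}$$

These three statements imply the theorem.

### F.1. The derivative depends on the path

Take distinct atoms $z_k$ with masses $c_k>0$, velocities $v_k$ and log-mass derivatives $r_k$. Put

$$Z=\sum_kc_ke^{\langle y,z_k\rangle-t|z_k|^2/2},\qquad\dot Z=\sum_kc_ke^{\langle y,z_k\rangle-t|z_k|^2/2}\big(r_k+\langle y-tz_k,v_k\rangle\big).$$

Along a path $y(t)$, equation (5) reads

$$\xi'=(\nabla^2\log Z)\,\xi+\nabla(\dot Z/Z). \tag{20}$$

**Lemma 3.** *Solve (20) along a Brownian bridge on $[t_0,t_1]$, from a fixed value $\xi(t_0)=\beta$. If $\xi(t_1)$ is almost surely constant, then all $v_k$ equal one vector $v$, and $r_k+\langle\beta-t_0v,z_k\rangle$ does not depend on $k$.*

*Proof.* The bridge has full support, so $\xi(t_1)$ is the same for all continuous paths with the given endpoints. By bounded convergence, it is the same for all piecewise constant paths.

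Take the path equal to $y$ on $[t_0,s]$ and to zero afterwards. The flow from $s$ to $t_1$ is injective, so $\xi(s)$ does not depend on $y$. Letting $s\downarrow t_0$, we find that $\nabla[(\langle\beta,\nabla Z\rangle+\dot Z)/Z]$ at time $t_0$ is a constant vector $v$. Hence, at that time,

$$\langle\beta,\nabla Z\rangle+\dot Z=(\langle v,y\rangle+\text{const})\,Z.$$

The functions $e^{\langle y,z_k\rangle}$ are linearly independent over polynomials in $y$. Comparing their coefficients proves the claim. ∎

By (2), $Y$ is a Brownian bridge given its endpoint. By Assumption 2, with positive probability the $r_{0,k}$ are not all equal. Lemma 3 with $t_0=0$ and $\beta=0$ therefore gives $\mathcal V_0^*>0$.

For the second statement in (19), conditioning on $(X^*_{j,1},\omega_{j+1,1})$ instead of $X_{j+1,1}$ can only reduce the variance. For $x\in\mathcal X$, Assumption 2 gives $\mathbb E_\omega|\partial_xF_{j+1}v|^2\ge c|v|^2$. The event $F_{j+1}\notin\mathcal X^\circ$ contributes at most $\kappa^3|\mathcal X\setminus\mathcal X^\circ|\,|v|^2$ to this expectation. Choosing $r_0$ small gives $\mathcal V_{j+1}\ge c\,\mathcal V_j^*$.

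### F.2. Reduction to a local configuration

Condition on $\mathcal F_{j-1}$ and omit $j$. We will choose a small constant $\varepsilon\le1/(8d)$, and then a smaller constant $a_0\le\min(\varepsilon,r_0/2)$. Put

$$a=a_0N^{-1/d},\qquad L=a^2/\delta=a_0^2\lambda^{-2/d}.$$

Let $e_0=0$, and let $e_1,\dots,e_d$ be the standard basis. For a particle $X_i\in\mathcal X^\circ$, put $z_k=(X_k-X_i)/a$. Call $i$ *good* if:

- for each $l=1,\dots,d$, some $z_k$ lies within $\varepsilon$ of $e_l$;
- the remaining $N-d-1$ particles satisfy $|z_k|\ge1/\varepsilon$, and the sum of $e^{-|z_k|}$ over them is at most $\varepsilon$.

Given $X_i\in\mathcal X^\circ$, this has probability at least $c$. Indeed, there are at least $cN^d$ ordered choices of the $d$ neighbours, and they give disjoint events. Each choice meets the first condition with probability at least $(c\varepsilon^da_0^d/N)^d$. By Markov's inequality, the second condition fails with probability at most $Ca_0^d\varepsilon^{-d}\le1/2$.

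By linearity of (5), $\dot X^*=A_0+\sum_iA_iV_i$, where the coefficients depend only on the positions and the Brownian motion. Let $\tilde A_i=A_i-\mathbb E_B[A_i\mid X^*]$. Given the positions and $B$, the variables $\xi_i=V_i-\mathbb E[V_i\mid X_i]$ are independent and centred. Therefore

$$\mathcal V_j^*\ge\sum_i\mathbb E\big[|\tilde A_i\xi_i|^2;\ X^*\in\mathcal X\big].$$

Goodness of $i$ is independent of $\xi_i$ given $X_i$. So the last statement in (19) follows if, for every good $i$ and every $u\in\mathbb R^d$,

$$\mathbb E_B\big[|\tilde A_iu|^2;\ X^*\in\mathcal X\big]\ge\frac cNe^{cL}|u|^2. \tag{21}$$

### F.3. Proof of the local bound

Rescale space by $x\mapsto(x-X_i)/a$ and time by $t\mapsto a^2t$, replacing $Y_t$ by $a(Y_t-tX_i)$. Equation (1) keeps its form. The atoms are now the $z_k$, their masses are $G(X_k)$, and the terminal time is $L$.

In these coordinates, $A_iu$ is the derivative $\dot X^*$ obtained by moving only the atom at the origin, with velocity $u$. This corresponds to

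$$\dot Z=G(X_i)\,\langle y+a\nabla\log G(X_i),u\rangle.$$

Define

$$\zeta=\big(\dot Y_2-\mathbb E[\dot Y_2\mid Y_2]\big)\mathbf 1_{|Y_2|\le1}.$$

**Step 1: a fluctuation is created by time 2.** We claim that

$$\mathbb E|\zeta|^2\ge c|u|^2/N. \tag{22}$$

First take the ideal configuration. It has only the atoms $e_0,\dots,e_d$, with masses $c_l\in[\kappa^{-1},\kappa]$, and $\dot Z=c_0\langle y,u\rangle$. Solve (20) from $\xi(1)=\beta$ along a bridge on $[1,2]$ with endpoints in the unit ball.

The total variance of $\xi(2)$ is a quadratic form in $(\beta,u)$. By Lemma 3, it vanishes only at $(0,0)$. The coefficient $\nabla^2\log Z$ is bounded and the forcing grows at most linearly, so

$$|\xi(2)|\le C(|\beta|+|u|)\big(1+\sup_t|y(t)|\big).$$

The form is therefore continuous in the masses and endpoints. By compactness, it is at least $c(|\beta|^2+|u|^2)$.

Write the variance as half the mean squared difference between the solutions along two independent bridges. By the last display, there is a constant $R$ such that half of the lower bound survives when both bridges are required to stay in $B(0,R)$. On $[1,2]\times B(0,R)$, the coefficients of (20) for a good configuration differ from the ideal ones by at most $C_R\varepsilon$, per unit of $|u|$ in the forcing. For small $\varepsilon$, the variance is thus at least $c|u|^2$ for every good configuration and every $\beta$.

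Given $Y_{[0,1]}$ and $Y_2$, the path on $[1,2]$ is a bridge. By (2) with $I=i$, the event $\{|Y_1|\le1,|Y_2|\le1\}$ has probability at least $c/N$. This proves (22).

**Step 2: the fluctuation is amplified by time $L$.** Label the atom near $e_l$ by $l$, for $l=0,\dots,d$. Choose smooth functions $f_l$ with values in $[0,1]$, equal to one on $B(e_l,1/4)$ and zero outside $B(e_l,1/2)$. The shells that support the $\nabla f_l$ lie in the rescaled $\mathcal X$, at distance at least $1/8$ from every atom.

Given $Y_2=y$, (2) shows that $X^*$ has law

$$\sum_k\alpha_k(2,y)\,\mathrm N\Big(z_k+\frac{y-2z_k}L,\ \frac{L-2}{L^2}I_d\Big).$$

For $|y|\le1$ and large $L$, all these means are at distance at least $1/10$ from the shells. So the shells have conditional probability at most $Ce^{-cL}$. For the same reason, $\Psi_l(y)=\mathbb E[f_l(X^*)\mid Y_2=y]$ satisfies

$$\nabla\Psi_l(y)=\alpha_l(2,y)\,(z_l-m_2(y))+O(e^{-cL}).$$

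Here $\alpha_l\ge c$, and $z_l-z_0$ is within $\varepsilon$ of $e_l$. Consequently,

$$\sum_l\langle\nabla\Psi_l(y),v\rangle^2\ge c|v|^2\qquad(v\in\mathbb R^d,\ |y|\le1). \tag{23}$$

Differentiating the Markov property at time 2 gives

$$\mathbb E\big[\langle\nabla f_l(X^*),\dot X^*\rangle\mid B_{[0,2]}\big]=\langle\nabla\Psi_l(Y_2),\dot Y_2\rangle+\dot\Psi_l(Y_2), \tag{24}$$

where $\dot\Psi_l$ is the derivative at fixed $y$. Now use the test variable

$$H=\sum_l\langle\nabla\Psi_l(Y_2),\zeta\rangle\,\nabla f_l(X^*).$$

Given $Y_2$, the variable $\zeta$ is centred and independent of $X^*$. Hence $\mathbb E[H\mid X^*]=0$ and $\mathbb E|H|^2\le Ce^{-cL}\mathbb E|\zeta|^2$. By (23) and (24),

$$\mathbb E\langle H,\tilde A_iu\rangle=\mathbb E\langle H,\dot X^*\rangle=\mathbb E\sum_l\langle\nabla\Psi_l(Y_2),\zeta\rangle^2\ge c\,\mathbb E|\zeta|^2.$$

The variable $H$ vanishes unless $X^*$ lies in the rescaled $\mathcal X$. By Cauchy–Schwarz, the left side of (21) is therefore at least $ce^{cL}\mathbb E|\zeta|^2$. Together with (22), this proves (21), and hence (19) and the theorem. ∎
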